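\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm,xspace,algorithm,algpseudocode}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\tally}{\textsc{Tally}\xspace}
\newcommand{\head}[1]{\textbf{\underline{#1}}:}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Gain}{\mathrm{Gain}}

\begin{document}
\title{\textsc{Tally}: Anytime Budget Allocation For Nearest Neighbor Search With Near-Minimax Regret Against A Library Of Stopping Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A batch of approximate nearest neighbor (ANN) queries often shares one budget of distance computations. Graph searches can be paused and resumed, so an allocator can move effort between queries while they run, without knowing when the budget will end. The \textsc{Ledger} framework proposes such an anytime allocator but gives no guarantee on its recall.

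This paper presents \tally, an anytime allocator that learns from the batch it serves and assumes no query distribution or model of hardness. Take any batch of $m$ searches of at most $n$ steps each, and any finite library $\Pi$ of stopping rules. Suppose the gain of a step is seen once it is executed, as in range search. Then with high probability one run of \tally is, at every budget simultaneously, within $\widetilde O(\sqrt{m\log|\Pi|})$ of the best mixture of rules chosen in hindsight for that budget. The dependence on $n$ is polylogarithmic. If gains are seen only on a random fraction $\theta$ of the queries, as with audited recall, the bound grows by a factor $1/\sqrt\theta$. Both bounds are optimal up to logarithmic factors, even when the budget is known. They charge search steps only. We also bound the regret when audits are charged, and extend the result to libraries of finite VC dimension.
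\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A graph index such as \textsc{HNSW}~\cite{hnsw} answers a query by a best-first walk whose answer improves as it runs. Many rules decide when to stop this walk, among them a fixed beam width, a distance test~\cite{adaptivebeam} and learned predictors~\cite{laet,darth}. Mittal, Li, Koudas and Das~\cite{ledger} ask how one hard budget should be split over a whole workload of walks.

\head{Overview Of Budgeted Search} their \textsc{Ledger} framework groups queries into \emph{balls} of similar hardness, estimates a cost-recall table for each ball from audited queries, and solves a knapsack. Its batch guarantee assumes that the tables are the true curves of the queries. Its streaming guarantee assumes i.i.d.\ queries and a known budget. Its best method in the experiments, \textsc{AnyLedger}, keeps every walk paused and repeatedly advances the most promising one. That method can be interrupted at any time, and it has no recall guarantee.

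\head{The Case For An Anytime Guarantee} one would like a single run that, whenever it is interrupted, has done about as well as the best available rule tuned for exactly that spend. Two things stand in the way. The allocator must learn which rules are good from the work it pays for. It also cannot take work back, while the best rules for different budgets need not be nested.

\begin{example}[Following The Best Rule]\label{ex:main}
Every walk has one step. A set $X$ of $m/6$ queries gains $1$ each, a set $Y$ of $m/6$ gains $0$, and the remaining set $Z$ gains $1/4$ each. Rule $\pi_1$ serves $X\cup Y$ and rule $\pi_2$ serves $X\cup Z$. Then $\pi_1$ is best at budget $m/3$, and $\pi_2$ is best at budget $5m/6$. Running $\pi_1$ and then $\pi_2$ loses $m/24$ at the second budget. Serving $X$ first, where the rules agree, and then $Z$ loses nothing at any budget.
\end{example}

\head{Our Approach} \tally sweeps over the batch many times while lowering a \emph{tariff}, the gain demanded per unit of cost. In each sweep the rules vote on every step, with weights that they win or lose by betting on earlier queries. Our tariff ladder has about $\sqrt m$ levels, and a separate bandit learner could waste $\sqrt m$ at each. To avoid this, every query draws one random number that serves for all sweeps. Exploration is then paid for once per query, up to logarithmic factors.

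Our contributions follow. The notation $\widetilde O$ hides factors polylogarithmic in $m$, $n$ and the inverse failure probability.

\textbf{\underline{First}}, for every batch split into $J$ balls, with gains seen on a random fraction $\theta$ of the queries, \tally has regret $\widetilde O(\sqrt{Jm\log(2|\Pi|)/\theta})$ at all budgets at once. The benchmark chooses a separate mixture of rules for each ball and each budget (Theorem~\ref{thm:main}).

\textbf{\underline{Second}}, the same rate holds for infinite libraries, with the VC dimension in place of $\log|\Pi|$. If the queries are i.i.d.\ and the library contains an optimal rule for each tariff, then \tally competes with every adaptive allocator that sees what the rules see. Charging the audits to the budget gives a rate of $m^{2/3}$ (Section~\ref{sec:ext}).

\textbf{\underline{Third}}, the rate of Theorem~\ref{thm:main} is optimal up to logarithmic factors even for one known budget. Not knowing the budget therefore costs only logarithmic factors. The worst-case regret becomes linear if the queries arrive as a stream, or if walks cannot be revisited (Section~\ref{sec:lower}).

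\section{Data Model And Problem Statement}\label{sec:model}

\head{Inputs} a batch has queries $q=1,\dots,m$ with $m\ge2$, partitioned into $J$ nonempty balls. The partition is arbitrary, and $J=1$ is allowed. Any initial probes have already been paid for. The walk of $q$ has \emph{steps} $(q,1),\dots,(q,n)$, which must be executed in this order and cost one distance computation each. Shorter walks are padded. A walk can be paused after any step. Step $(q,t)$ has a \emph{gain} $g(q,t)\ge0$, with $\sum_tg(q,t)\le1$. The walks are fixed before the run and are otherwise arbitrary.

\head{Feedback} each query is \emph{labeled} independently with probability $\theta\in(0,1]$, and $a_q\in\{0,1\}$ is the indicator. A labeled query shows the gain of each step after that step is executed. For recall, a step gains $1/k$ when it scores one of the $k$ exact neighbors, and a label requires an audit that finds them. Other objectives have $\theta=1$ with no audits. Examples are the number of vectors found within a given radius, capped at $k$ and divided by $k$, and the mean similarity of the current $k$ answers, for similarities in $[0,1]$.

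\begin{definition}[Rule And Library]
A \emph{rule} $\pi$ gives each walk a length $\sigma_\pi(q)\in\{0,\dots,n\}$. Whether $\sigma_\pi(q)\ge t$ is determined by the query and the history of its first $t-1$ steps, and does not depend on which queries are labeled. The \emph{capped rule} $\pi\wedge D$ has length $\min\{\sigma_\pi(q),D\}$. A \emph{library} $\Pi$ is a nonempty set of rules.
\end{definition}

A beam width is a rule, because a wider beam continues the walk of a narrower one~\cite{ledger}. A trained predictor with a threshold is also a rule. We identify a rule with the set of steps it takes. For a set $X$ of steps, $g(X)$ is its total gain and $|X|$ is its cost.

\begin{definition}[Benchmark]
An \emph{assignment} $T$ uses one capped rule $\pi\wedge D$ in each ball, with $\pi\in\Pi$ and $0\le D\le n$. The benchmark $\OPT(B)$ is the largest value of $\E\,g(T)$ over random assignments $T$ with $\E|T|\le B$.
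\end{definition}

The benchmark is computed with full knowledge of the batch. When $\Pi$ is a list of beam widths, it is the fractional knapsack optimum on the exact tables of the balls, with caps also allowed.

\begin{problem}[Anytime Allocation]
Without being told the budget, execute steps one at a time. Let $\Gain(B)$ be the gain of the first $B$ steps executed, or of all of them if the run ends earlier. Keep the \emph{regret} $\OPT(B)-\Gain(B)$ small for every integer $B\ge0$.
\end{problem}

\head{Tariff Angle} for $\lambda\ge0$, let $\val_\lambda(X)=g(X)-\lambda|X|$ and let $F(\lambda)=\max_T\val_\lambda(T)$. Averaging over $T$ gives the usual Lagrangian bound~\cite{everett},
\begin{equation}\label{eq:dual}
\OPT(B)\le F(\lambda)+\lambda\min\{B,mn\}.
\end{equation}
It therefore suffices that, at every moment, the executed steps have value close to $F(\lambda)$ for some $\lambda$.

\section{The \tally Framework}\label{sec:framework}

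\head{Overview} a rule can beat the allocator in two ways. It may take profitable steps that the allocator skipped, or it may skip unprofitable steps that the allocator took. \tally keeps bettors for both possibilities, and it chooses its probabilities so that their bets cancel in expectation. No bettor can then become very rich, and this will bound the regret.

\subsection{The Tariff Ladder}

Fix $\delta\in(0,1)$ and a finite library $\Pi$. Set
\begin{gather*}
\Lambda=\ln\frac{40m^3n^3|\Pi|}{\delta},\qquad
\varepsilon=\sqrt{\frac{J\Lambda}{\theta m}},\qquad
K=1+\Big\lceil\frac{\ln(n/\varepsilon)}{\varepsilon}\Big\rceil,\\
L=3(\lfloor\log_2m\rfloor+1),\qquad H=L+1 .
\end{gather*}
We assume $\varepsilon\le1/2$, since otherwise our bounds follow from $\OPT\le m$. As $\varepsilon\ge m^{-1/2}$, we have $K\le2mn$. \emph{Level} $j\ge0$ has a tariff, a depth and a list of capped rules:
\begin{gather*}
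\lambda_j=e^{-\varepsilon j},\qquad D_j=\min\{n,\lfloor L/\lambda_j\rfloor\},\\
\Pi_j=\{\pi\wedge D:\ \pi\in\Pi,\ 0\le D\le D_j\}.
\end{gather*}
The list $\Pi_j$ contains the empty rule and has at most $2n|\Pi|$ members. For every query,
\begin{equation}\label{eq:range}
\sum_{t\le D_j}\big(g(q,t)+\lambda_j\big)\le H .
\end{equation}
The depth limit is what keeps the dependence on $n$ polylogarithmic. It takes nothing away from $F(\lambda_j)$.

\begin{lemma}[Short Rules Suffice]\label{lem:cap}
For every $j\ge0$, some assignment with all its rules in $\Pi_j$ attains $F(\lambda_j)$.
\end{lemma}
\begin{proof}
Fix a ball and a capped rule $\pi$ of largest $\val_{\lambda_j}$ on it. Let $w=\lceil2/\lambda_j\rceil\le3/\lambda_j$ and $h=L/3$. Let $N_s$ count the queries of the ball with $\sigma_\pi(q)>sw$. Capping $\pi$ at $sw$ loses at most $N_s$ gain and saves at least $wN_{s+1}$ steps. So it changes the value by at least $2N_{s+1}-N_s$. If this is nonnegative for some $s<h$, use that cap. Otherwise $N_h<m2^{-h}<1$, and capping at $hw$ changes nothing. In both cases the cap is at most $L/\lambda_j$.
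\end{proof}

\subsection{Votes And Bets}

Every ball $c$ and level $j\in\{1,\dots,K\}$ have their own \emph{market}. For each $\pi\in\Pi_j$, it holds one \emph{go bettor} with wealth $u_\pi$ and $K$ \emph{stop bettors} with wealths $v_{\pi,1},\dots,v_{\pi,K}$. All wealths start at $1$. The stakes of the two kinds are
\[
\eta=\frac{\varepsilon}{40H}\qquad\text{and}\qquad \Delta_r=\frac{1-e^{-\varepsilon r}}{16H}\quad(r=1,\dots,K).
\]

\head{The Vote} take the level-$j$ market of the ball of $q$, as it stands when sweep $j$ reaches $q$. The votes for and against step $(q,t)$ are
\[
U_j(q,t)=\eta\!\!\sum_{\pi:\,\sigma_\pi(q)\ge t}\!\!u_\pi,\qquad
V_j(q,t)=\!\!\sum_{\pi:\,\sigma_\pi(q)<t}\ \sum_{r}\Delta_rv_{\pi,r}.
\]
The empty rule makes $V_j$ positive. Starting from $y_0(q,t)=\varepsilon$, define
\begin{equation}\label{eq:y}
1-y_j(q,t)=\big(1-y_{j-1}(q,t)\big)\,\frac{V_j(q,t)}{U_j(q,t)+V_j(q,t)} .
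\end{equation}
Rearranging shows that, at every step,
\begin{equation}\label{eq:balance}
U_j\,(1-y_j)=V_j\,(y_j-y_{j-1}).
\end{equation}
Each query draws one independent \emph{coin} $\xi_q$, uniform on $[0,1]$. Let $S_0=\emptyset$, and for $j\ge1$ let
\begin{align*}
S_j&=\{(q,t):\ t\le D_j,\ \xi_q\le y_j(q,t)\},\\
A_j&=\{(q,t):\ y_{j-1}(q,t)<\xi_q\le y_j(q,t)\}.
\end{align*}
Sweep $j$ extends the executed set from $S_{j-1}$ to $S_j$. Every step of $A_j$ has $t\le D_j$, because $U_j$ vanishes beyond that depth. On a query with $\xi_q>\varepsilon$, the set $S_j$ is therefore the disjoint union of $A_1,\dots,A_j$. A query with $\xi_q\le\varepsilon$ simply runs to depth $D_j$.

\head{The Bets} both kinds of bettor use the same \emph{optimistic value} of a step,
\begin{equation}\label{eq:z}
z_j(q,t)=g(q,t)-\lambda_j+\frac{\varepsilon}{2y_j(q,t)}\big(g(q,t)+\lambda_j\big).
\end{equation}
Since $y_j\ge\varepsilon$, we have $z_j\ge-\lambda_j$ and $|z_j|\le2(g+\lambda_j)$. For $\pi\in\Pi_j$, omitting the arguments $(q,t)$, let
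\begin{align*}
\widehat M_q(\pi)&=\sum_{t\le\sigma_\pi(q)}\one\{\xi_q\le y_j\}\,\frac{1-y_j}{y_j}\,z_j,\\
W_q(\pi)&=\sum_{t>\sigma_\pi(q)}\one\{y_{j-1}<\xi_q\le y_j\}\,z_j .
\end{align*}
The first estimates the value of the steps of $\pi$ that were missed. The second is the optimistic value of the steps that level $j$ added beyond $\pi$. After sweep $j$ has served $q$, the market is updated by
\begin{equation}\label{eq:update}
\begin{aligned}
u_\pi&\gets u_\pi\big(1+a_q\eta\widehat M_q(\pi)\big),\\
v_{\pi,r}&\gets v_{\pi,r}\big(1-a_q\Delta_rW_q(\pi)\big).
\end{aligned}
\end{equation}
By~\eqref{eq:range}, $|\widehat M_q|\le2H/\varepsilon$ and $|W_q|\le2H$. Hence $|\eta\widehat M_q|\le1/20$ and $|\Delta_rW_q|\le1/8$, and all wealths stay positive.

\begin{algorithm}[t]\small
\caption{\tally (halts whenever the budget ends)}\label{alg:tally}
\begin{algorithmic}[1]
\State draw $\xi_1,\dots,\xi_m$ and set every wealth to $1$
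\For{$j=1,\dots,K$} \Comment{sweep $j$}
  \For{$q=1,\dots,m$}
    \State save the level-$j$ market of the ball of $q$ as snapshot $(j,q)$
    \While{the next step $t$ of $q$ has $t\le D_j$ and $\xi_q\le y_j(q,t)$}
      \State execute $(q,t)$
    \EndWhile
    \State \textbf{if} $a_q=1$: update that market by~\eqref{eq:update}
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Run By Levels, Analyze By Queries}

Algorithm~\ref{alg:tally} reuses each coin $K$ times, so the coins are not fresh in the order of execution. They are fresh in the order of the queries. Let $\mathcal F_q$ be generated by the pairs $(\xi_{q'},a_{q'})$ with $q'\le q$. In the analysis all $K$ sweeps are completed, since a budget only truncates the run.

\begin{lemma}[Two Orders]\label{lem:order}
(a) Algorithm~\ref{alg:tally} uses only information it has observed, and after sweep $j$ it has executed exactly $S_j$. (b) For all $j$ and $t$, the numbers $U_j(q,t)$, $V_j(q,t)$, $y_j(q,t)$ and $z_j(q,t)$ are $\mathcal F_{q-1}$-measurable.
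\end{lemma}
\begin{proof}
(a) As $t$ grows, $U_j$ does not increase and $V_j$ does not decrease. By~\eqref{eq:y}, $y_j$ is nonincreasing in $t$ and nondecreasing in $j$. So $S_j$ contains $S_{j-1}$ and consists of a prefix of each walk. Computing $y_j(q,t)$ needs the snapshots $(i,q)$ for $i\le j$ and the first $t-1$ steps of $q$. The sums $\widehat M_q$ and $W_q$ involve only steps of $S_j$.

(b) Use induction on $q$, for all levels together. Snapshot $(j,q)$ is determined by the fixed batch and by $\xi_{q'}$, $a_{q'}$, $y_{j-1}(q',\cdot)$ and $y_j(q',\cdot)$ for $q'<q$. The four numbers are determined by the batch and the snapshots $(i,q)$ with $i\le j$.
\end{proof}

\section{Guarantees}\label{sec:guarantees}

\begin{theorem}[Regret At Every Budget]\label{thm:main}
For every batch and every finite library $\Pi$, with probability at least $1-\delta$, \tally satisfies for all $B\ge0$ simultaneously
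\[
\OPT(B)-\Gain(B)\le O\Big(\log m\,\log(mn)\sqrt{\tfrac{Jm}{\theta}\log\tfrac{mn|\Pi|}{\delta}}\Big).
\]
The constant is absolute. The numbers of arithmetic operations and rule evaluations are polynomial in $m$, $n$ and $|\Pi|$.
\end{theorem}

We use Ville's inequality: a nonnegative supermartingale that starts at $w$ ever exceeds $x$ with probability at most $w/x$. All martingales below are indexed by $q$, and $\E_q$ denotes expectation given $\mathcal F_{q-1}$. Call a market \emph{calm} if its total wealth never exceeds $e^\Lambda$.

\begin{lemma}[Fair Markets]\label{lem:fair}
Each market fails to be calm with probability at most $4nK|\Pi|e^{-\Lambda}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:order}(b), the expected change of the total wealth at a query $q$ of the ball is
\[
\theta\sum_t z_j\,\big[U_j(1-y_j)-V_j(y_j-y_{j-1})\big].
\]
This is zero by~\eqref{eq:balance}. The total wealth is thus a positive martingale, and it starts at $|\Pi_j|(K+1)\le4nK|\Pi|$.
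\end{proof}

\subsection{Missed Steps}

\begin{lemma}\label{lem:missed}
Fix a ball $c$, a level $j\in\{1,\dots,K\}$ and $\pi\in\Pi_j$. Let $X$ be the set of steps of $\pi\setminus S_j$ in $c$. Outside an event of probability at most $e^{-\Lambda}$, if the market $(c,j)$ is calm then
\[
\val_{\lambda_j}(X)\le\frac{80H\Lambda}{\varepsilon\theta}.
\]
\end{lemma}
\begin{proof}
Fix $q\in c$. All sums over $t$ here run over $t\le\sigma_\pi(q)$. The contribution of $q$ to $\val_{\lambda_j}(X)$ is $M_q=\sum_t\one\{\xi_q>y_j\}(g-\lambda_j)$. Put
\[
w=\eta\theta M_q,\qquad x=a_q\eta\widehat M_q(\pi),\qquad s=\sum_t\frac{1-y_j}{y_j}(g+\lambda_j).
\]
By~\eqref{eq:z}, $\E_q(w-x)=-\eta\theta\varepsilon s/2$. The Cauchy--Schwarz inequality with weights $g+\lambda_j$, together with~\eqref{eq:range}, gives
\begin{align*}
\E_qM_q^2&\le H\sum_t(1-y_j)(g+\lambda_j)\le Hs,\\
\E_q\widehat M_q^2&\le4H\sum_t\frac{(1-y_j)^2}{y_j}(g+\lambda_j)\le4Hs .
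\end{align*}
So $\E_q(w^2+x^2)\le5\eta^2\theta Hs$. Since $|w|,|x|\le1/2$,
\[
\frac{e^w}{1+x}\le(1+w+w^2)(1-x+2x^2)\le1+w-x+4(w^2+x^2).
\]
Therefore $\E_q[e^w/(1+x)]\le1+\eta\theta s\,(20\eta H-\varepsilon/2)=1$.

The product of these ratios over the queries of $c$ is a supermartingale that starts at $1$. Its final value is $\exp(\eta\theta\,\val_{\lambda_j}(X))/u_\pi$, and this exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. In a calm market $u_\pi\le e^\Lambda$. Hence $\eta\theta\,\val_{\lambda_j}(X)\le2\Lambda$.
\end{proof}

\subsection{Wasted Steps}

Waste from different levels adds up, so we need a finer bound for it. Two facts provide one. A step bought at a high tariff has a margin when it is valued at a lower one, and this margin lets us read a bettor with a larger stake. Also, the optimism in~\eqref{eq:z} is controlled on all executed steps of $q$, at all levels, by the single number
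\[
\chi_q=\min\{1,\varepsilon/\xi_q\}.
\]
Define $\val^+_\lambda(X)=\val_\lambda(X)+\sum_{(q,t)\in X}\chi_q\,(g(q,t)+\lambda)$.

\begin{lemma}\label{lem:wasted}
Fix a ball $c$, indices $i,r\in\{1,\dots,K\}$ and $\pi\in\Pi_i$. Outside an event of probability at most $e^{-\Lambda}$, if the market $(c,i)$ is calm then the following holds for every $q^\circ\le m+1$. The set $X$ of steps of $A_i\setminus\pi$ on the queries $q<q^\circ$ of $c$ satisfies
\[
\val^+_{\lambda_{i+r}}(X)\ge-\frac{32H\Lambda}{\theta}\Big(1+\frac1{\varepsilon r}\Big).
\]
\end{lemma}
\begin{proof}
Write $\Delta=\Delta_r$, $\lambda=\lambda_{i+r}$, $W_q=W_q(\pi)$ and $x_q=\Delta W_q$. The label $a_q$ is independent of $(\mathcal F_{q-1},\xi_q)$, which determines $x_q$. Averaging over $a_q$ alone,
\[
\E\,\frac1{1-a_qx_q}=1+\frac{\theta x_q}{1-x_q}\le\exp\big(\theta(x_q+2x_q^2)\big).
\]
So $\exp(-\theta\sum_q(x_q+2x_q^2))/v_{\pi,r}$ is a supermartingale along the queries of $c$. Outside an event of probability at most $e^{-\Lambda}$, it never exceeds $e^\Lambda$. In a calm market $v_{\pi,r}\le e^\Lambda$ as well. Summing over the queries $q<q^\circ$ of $c$, we obtain
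\[
\sum_q\big(W_q+2\Delta W_q^2\big)\ge-\frac{2\Lambda}{\theta\Delta}.
\]
Let $n_q$ be the number of steps of $q$ in $X$. Since $W_q\ge-\lambda_in_q$,
\[
W_q^2\le2H|W_q|\le2H(W_q+2\lambda_in_q).
\]
Hence $(1+4H\Delta)\sum_qW_q\ge-8H\Delta\lambda_i|X|-2\Lambda/(\theta\Delta)$. The right side is negative, so the factor $1+4H\Delta$ may be dropped. As $8H\Delta\lambda_i=(\lambda_i-\lambda)/2$, this reads
\begin{equation}\label{eq:margin}
\sum_{(q,t)\in X}\Big(z_i+\frac{\lambda_i-\lambda}2\Big)\ge-\frac{2\Lambda}{\theta\Delta}.
\end{equation}

Now take a step of $X$ and let $\kappa=\varepsilon/(2y_i)$. Since $\varepsilon<\xi_q\le y_i$, we have $\kappa\le1/2$ and $\kappa\le\chi_q$. By~\eqref{eq:z},
\[
g-\lambda+\kappa(g+\lambda)=z_i+(1-\kappa)(\lambda_i-\lambda).
\]
So $\val^+_\lambda(X)$ is at least the left side of~\eqref{eq:margin}. The claim follows from $1/(1-e^{-x})\le1+1/x$ for $x>0$.
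\end{proof}

\subsection{The Regret Bound}

\begin{proposition}[Tariff Certificate]\label{prop:cert}
With probability at least $1-\delta$, at every moment of every sweep $j$, the executed set $S$ satisfies
\[
\val_{\lambda_{j-1}}(S)\ge F(\lambda_{j-1})-R,\qquad R=O\big(H\varepsilon m\log(mn)\big).
\]
\end{proposition}
\begin{proof}
\emph{The good event.} We have $\E\chi_q=\varepsilon(1+\ln(1/\varepsilon))$. Since $\chi_q\in[0,1]$, also $\E e^{\chi_q}\le e^{2\E\chi_q}$. By Markov's inequality, outside an event of probability at most $e^{-\Lambda}$,
\begin{equation}\label{eq:coins}
\sum_q\chi_q\le2\varepsilon m\big(1+\ln(1/\varepsilon)\big)+\Lambda .
\end{equation}
Assume that~\eqref{eq:coins} holds, that all markets are calm, and that all instances of Lemmas~\ref{lem:missed} and~\ref{lem:wasted} hold. Each of the $JK$ markets contributes at most $8nK|\Pi|e^{-\Lambda}$ to the failure probability. The total is at most $10JnK^2|\Pi|e^{-\Lambda}\le\delta$.

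\emph{The decomposition.} Consider a moment of sweep $j$ at which exactly the queries $q<q^\circ$ have been finished. By Lemma~\ref{lem:cap}, take an assignment $T$ that attains $F(\lambda_{j-1})$ and uses a rule $\pi_c\in\Pi_{j-1}$ in each ball $c$. For $j=1$ take $T=\emptyset$, which is optimal because $\lambda_0=1$. Let $Y=S\setminus(T\cap S_{j-1})$. Then
\begin{equation}\label{eq:split}
F(\lambda_{j-1})-\val_{\lambda_{j-1}}(S)=\val_{\lambda_{j-1}}(T\setminus S_{j-1})-\val_{\lambda_{j-1}}(Y).
\end{equation}
Recall that $J\Lambda/\theta=\varepsilon^2m$. The first term on the right is zero for $j=1$. For $j\ge2$ it is at most $80H\varepsilon m$, by Lemma~\ref{lem:missed} at level $j-1$.

\emph{The waste.} Let $\lambda=\lambda_{j+1}$. The set $Y$ is the disjoint union of the following parts.
\begin{enumerate}
\item Steps of queries with $\xi_q\le\varepsilon$. These have $\chi_q=1$, so their $\val^+_\lambda$ is nonnegative.
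\item For each ball $c$ and each $1\le i<j$, the steps of $A_i\setminus\pi_c$ in $c$. Steps of $A_i$ have depth at most $D_i$. So Lemma~\ref{lem:wasted} applies with the rule $\pi_c\wedge D_i\in\Pi_i$ and $r=j+1-i$.
\item For each ball $c$, the steps of $A_j$ on its queries $q<q^\circ$. Lemma~\ref{lem:wasted} applies with the empty rule and $r=1$.
\item The steps of $A_j$ executed so far on $q^\circ$. Their $\val^+_\lambda$ is at least $-\lambda D_j\ge-H$.
\end{enumerate}
Each $r\le K$ is used at most once per ball. Therefore
\[
\val^+_\lambda(Y)\ge-H-32H\varepsilon m\,(\varepsilon K+1+\ln K).
\]
All steps of $Y$ have depth at most $D_j$. By~\eqref{eq:range},
\[
\val_\lambda(Y)\ge\val^+_\lambda(Y)-H\sum_q\chi_q.
\]
Also $|Y|\le mL/\lambda_j$ and $\lambda_{j-1}-\lambda\le3\varepsilon\lambda_j$, so
\[
\val_{\lambda_{j-1}}(Y)\ge\val_\lambda(Y)-3H\varepsilon m.
\]
Insert these bounds and~\eqref{eq:coins} into~\eqref{eq:split}, and use $\Lambda+1\le2\varepsilon^2m\le\varepsilon m$. We may take
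\[
R=H\varepsilon m\,\big(118+2\ln(1/\varepsilon)+32\varepsilon K+32\ln K\big).
\]
Each term in the parentheses is $O(\log(mn))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Proposition~\ref{prop:cert}. Suppose $B\le|S_K|$. At some moment of some sweep $j$, the executed set $S$ has size $B$. By~\eqref{eq:dual},
\[
\Gain(B)=\val_{\lambda_{j-1}}(S)+\lambda_{j-1}B\ge\OPT(B)-R.
\]
Suppose $B>|S_K|$. At the end of sweep $K$ we have $g(S_K)\ge F(\lambda_{K-1})-R$. Since $\lambda_{K-1}\le\varepsilon/n$, inequality~\eqref{eq:dual} gives $g(S_K)\ge\OPT(B)-\varepsilon m-R$.

The bound follows from $\varepsilon m=\sqrt{Jm\Lambda/\theta}$. The operation count follows from $K\le2mn$ and $|\Pi_j|\le2n|\Pi|$.
\end{proof}

\section{\tally For Rich Libraries And Paid Audits}\label{sec:ext}

\subsection{Infinite Libraries}

Say that $\Pi$ has \emph{growth} $N$ if, on every batch of $m$ walks of $n$ steps, it produces at most $N$ length vectors $(\sigma_\pi(1),\dots,\sigma_\pi(m))$. For example, let each rule continue while a classifier accepts the current state of the walk, with the classifiers drawn from a class of VC dimension $d$. The batch has at most $mn$ states, so Sauer's lemma allows $N=(mn+1)^d$. The allocator cannot list these length vectors in advance, because it has not seen the states.

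\begin{theorem}[Infinite Libraries]\label{thm:vc}
Let $\Pi$ have a known growth $N$. There is an allocator that, on every batch and with probability at least $1-3\delta$, satisfies the bounds of Proposition~\ref{prop:cert} and Theorem~\ref{thm:main} with $|\Pi|$ replaced by $N$. We make no claim about its running time.
\end{theorem}
\begin{proof}
Set the parameters with $N$ in place of $|\Pi|$. Put each query in a \emph{pilot} sample with probability $\varepsilon$, independently of everything else. For $s=0,\dots,\lceil\log_2n\rceil$, call two rules \emph{$s$-equivalent} if their lengths, capped at $2^s$, agree on the pilot. Choose a representative of each class by a fixed choice function, and write $\pi^{(s)}$ for the representative of $\pi$.

Define a rule $\pi'$ as follows. It takes step $t$ if it took all earlier steps and $\pi^{(s)}$ takes step $t$, where $s=\lceil\log_2t\rceil$. The equivalences become finer as $s$ grows. So $\pi'\wedge2^s$ depends only on the $s$-class of $\pi$, and $\Pi'=\{\pi':\pi\in\Pi\}$ has at most $N$ members.

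Before sweep $j$, run the pilot walks to depth $\min\{n,2D_j\}$. This determines the list $\Pi'_j$. Run \tally with $\Pi'$, replaying any step that the pilot has already executed. Given the pilot, $\Pi'$ is a fixed library, so Proposition~\ref{prop:cert} applies to it. Two further losses remain.

\underline{First}, with probability at least $1-\delta$ the pilot has at most $2\varepsilon m+\Lambda$ queries, by the argument for~\eqref{eq:coins}. Its extra steps lower $\val_{\lambda_{j-1}}$ by at most $4L$ per pilot query, which is $O(H\varepsilon m)$ in total. Moments during the extension of the pilot are counted as the start of sweep $j$.

\underline{Second}, fix $s$ and two of the length vectors of $\Pi$ on the batch. If their caps at $2^s$ differ on more than $2\Lambda/\varepsilon$ queries, the pilot misses all of those queries with probability at most $e^{-2\Lambda}$. A union bound over at most $N^2(n+1)$ choices fails with probability at most $\delta$. Otherwise every $\pi'$ agrees with $\pi$ on all but $O(\Lambda\log(2n)/\varepsilon)$ queries. Now replace each rule $\pi\wedge D$ in the assignment of Lemma~\ref{lem:cap} by $\pi'\wedge D$. A query on which they differ loses at most $H$ in value. So passing from $\Pi$ to $\Pi'$ lowers $F(\lambda_{j-1})$ by $O(JH\Lambda\log(2n)/\varepsilon)=O(R)$.

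The certificate thus holds for $\Pi$ with a larger constant. The regret bound follows as in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Comparison With Every Allocator}

\begin{corollary}[Independent Queries]\label{cor:iid}
Let $J=1$, let the walks be i.i.d., and let $\Pi$ have a known growth $N$. Suppose that for every $\lambda\in(0,1]$, some rule of $\Pi$ maximizes the expected $\val_\lambda$ of one walk among all rules. Let $G^\star(B)$ be the best expected gain of an adaptive allocator that knows $B$ and the law of the walks, and sees of each walk what a rule sees. With probability at least $1-4\delta$, the regret bound of Theorem~\ref{thm:vc} holds for all $B$ with $G^\star$ in place of $\OPT$.
\end{corollary}
\begin{proof}
Let $\varphi(\lambda)$ be the best expected value of one walk. Fix an allocator, its random bits and all walks but one. The number of steps it gives to the remaining walk is then a rule. By independence,
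\[
G^\star(B)\le m\varphi(\lambda)+\lambda\min\{B,mn\}.
\]
Repeat the proof of Lemma~\ref{lem:cap} for an optimal rule, with $N_s=m\Pr[\sigma_\pi>sw]$. It yields a fixed rule in $\Pi_j$ whose expected value on the batch is at least $m\varphi(\lambda_j)-1$. Its value on each query lies in $[-L,1]$. By Hoeffding's inequality, with probability at least $1-\delta$,
\[
F(\lambda_j)\ge m\varphi(\lambda_j)-1-H\sqrt{m\Lambda}\qquad\text{for all }j<K.
\]
These two displays replace~\eqref{eq:dual} in the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Audits Paid From The Budget}

\begin{corollary}[Audit Rate]\label{cor:audit}
Let $\Pi$ be finite. Suppose a label costs at most $c_{\mathrm{aud}}$ steps, charged before the run. Fix $0<b\le c_{\mathrm{aud}}$ and set $\theta=\min\{1,(b/c_{\mathrm{aud}})^{2/3}(J\Lambda/m)^{1/3}\}$. On every batch, with probability at least $1-2\delta$, the regret at all budgets $B\ge bm$ is at most
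\[
O\big(\log m\,\log(mn)\;m^{2/3}(J\Lambda\,c_{\mathrm{aud}}/b)^{1/3}\big).
\]
\end{corollary}
\begin{proof}
We may assume $J\Lambda c_{\mathrm{aud}}/b\le m$, since otherwise the bound is trivial. Then $\theta m\ge\Lambda$. With probability at least $1-\delta$, the audits therefore cost $C\le(2\theta m+\Lambda)c_{\mathrm{aud}}\le3\theta mc_{\mathrm{aud}}$. Mixing with the empty assignment shows that removing $C$ from the budget lowers $\OPT(B)$ by at most $mC/B\le3\theta mc_{\mathrm{aud}}/b$. Add the bound of Theorem~\ref{thm:main}, which holds at all budgets, and substitute $\theta$.
\end{proof}

Here recall is measured against the answer that an audit finds. It is true recall when the audits are exact.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}[The Rate]\label{thm:lower}
Let $h\ge1$ be an integer and $d=Jh$. Let $m$ be a multiple of $2d$ with $\theta m\ge d$. There is a library of $2^h$ rules such that every allocator, even one that is told $B=m/2$, has expected regret at least $\frac1{48}\sqrt{Jhm/\theta}$ on some batch of one-step walks in $J$ balls.
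\end{theorem}
\begin{proof}
We use a standard testing argument. Split each ball into $h$ pairs of visible groups, each of size $m/(2d)$. A rule serves one group from each pair. Independently in every pair, a uniformly chosen group has sign $+1$ and the other has sign $-1$. Given the signs, the gains are independent Bernoulli variables with mean $1/2+\alpha s_q$. Here $s_q$ is the sign of the group of $q$ and $\alpha=\frac1{12}\sqrt{d/(\theta m)}$. Serving the positive groups shows that $\E\,\OPT(m/2)\ge m/4+\alpha m/2$.

Let $\zeta_q$ be the conditional mean of $s_q$ given all label indicators and the gains of all labeled queries. When the allocator selects $q$, it has not seen the gain of $q$. That gain has conditional mean $1/2+\alpha\E[\zeta_q\mid\text{past}]$. So the allocator gains at most $m/4+\alpha\sum_q\E|\zeta_q|$ in expectation.

The quantity $\E|\zeta_q|$ is the total variation distance between the laws of the labeled data of its pair under the two orientations. Their Kullback--Leibler divergence is at most $16\alpha^2\theta m/d=1/9$. Pinsker's inequality gives $\E|\zeta_q|\le1/4$. The regret is therefore at least $\alpha m/4$ on average over the batch.
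\end{proof}

\begin{proposition}[Streams And Revisits]\label{prop:sep}
Let $\theta=1$, let $m$ be even, and let $\Pi$ contain only the rule that never stops.
(a) An allocator that must finish each query before seeing the next has expected regret at least $m/8$ on some batch with $J=2$, even if it knows $B$.
(b) An allocator that does not know $B$ and never returns to a walk it has left has expected regret at least $(m-1)/9$ at some budget, on a batch with $J=1$.
\end{proposition}
\begin{proof}
(a) This is the spend-or-save example of~\cite{advbwk}. Take $n=1$ and $B=m/2$. The first half of the queries forms one ball and gains $1/2$ each. The second half gains either $0$ each or $1$ each. Suppose the allocator serves $x$ queries of the first half in expectation. Its regrets in the two cases are at least $(m/2-x)/2$ and $x/2$, which sum to $m/4$.

(b) Let every walk have two steps, with gains $2/3$ and $1/3$. Then $\OPT(m)=2m/3$ and $\OPT(2m)=m$. Suppose that, during the first $m$ steps, $x$ walks are left after one step. Then $\Gain(m)\le2x/3+(m-x)/2+1/6$. The regrets at $m$ and $2m$ are at least $(m-x-1)/6$ and $x/3$. Their average with weights $2/3$ and $1/3$ is at least $(m-1)/9$.
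\end{proof}

\section{Related Work And Conclusion}\label{sec:related}

\underline{Budgeted Vector Search:} the batch problem, the balls, the audits and the use of paused walks come from \textsc{Ledger}~\cite{ledger}. For an i.i.d.\ stream of $m$ queries and a known budget, it bounds the learning overhead by $\widetilde O((1+\lambda_{\max}c_{\mathrm{aud}})m^{2/3}\psi_{\min}^{-1/3})$. There $\lambda_{\max}\ge1/b$, and $\psi_{\min}\le1/J$ is the smallest share of a ball. Corollary~\ref{cor:audit} needs the queries as a batch. In exchange it holds for arbitrary queries, for rules that read the walk, and for all budgets from $bm$ upward. It also depends on $c_{\mathrm{aud}}/b$ only through a cube root.

\underline{Learning Under A Budget:} contextual bandits with knapsacks achieve square-root regret against a policy class for i.i.d.\ inputs and one known budget~\cite{resourceful,adl}. Those bounds grow polynomially with the number of actions and the largest cost. On adversarial streams one accepts a logarithmic competitive ratio~\cite{advbwk} or compares with paced spending~\cite{pacing}. With one step and one tariff, our feedback is that of apple tasting~\cite{apple}. Knapsacks of unknown capacity have been studied with known item values and multiplicative guarantees~\cite{disser}. We know of no earlier square-root regret bound that holds at all budgets in one run under this feedback.

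\underline{Indices And Omniprediction:} for independent Markov processes with known laws, the Gittins index orders work for all tariffs at once~\cite{gittins}. Learning guarantees for such indices assume a tabular Markov model~\cite{qgi} or a correctly specified parametric index~\cite{pandora,cascade}. Wu and Rus~\cite{wurus} learn and certify stopping rules from i.i.d.\ complete trajectories. The closest idea to ours is omniprediction~\cite{omni,okk}, in which one predictor competes with a class for many losses at once. Those works treat one-step decisions with every outcome revealed. Our two kinds of bettor resemble the tests of multicalibration~\cite{multical}.

\underline{Techniques:} choosing probabilities so that a bettor cannot profit is defensive forecasting~\cite{defensive}. The wealth update is that of \textsc{Prod}~\cite{prod}, the optimism in~\eqref{eq:z} follows \textsc{Exp3.P}~\cite{exp3}, and the pilot is an $\varepsilon$-net~\cite{nets}. To these we add the ladder of markets that share one coin per query, the exchange of orders in Lemma~\ref{lem:order}, and the use of tariff margins to sum the waste over levels.

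\head{Conclusion And Future Work} a batch of resumable searches with observed gains can teach its own allocator. One run matches a library of stopping rules at every budget, with a regret that is optimal up to logarithmic factors even for a known budget. The benchmark is the library on each ball. It is not the per-query brute-force optimum, against which Theorem~\ref{thm:lower} with $J=m/2$ and $\theta=h=1$ gives linear regret. Our bookkeeping is not charged to the budget, and we have not evaluated \tally experimentally. An implementation whose running time is sublinear in the size of the library remains open.

\end{document}
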